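# A Short Proof of the State-Dependent Updating Theorem for Real-Time MPC, With Its Hypotheses Made Explicit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alamir's theorem on certified real-time Model Predictive Control (MPC) states that a suitable state-dependent updating period drives the state to a target set while limiting constraint violation. This paper gives a short proof of that theorem and of the iteration bound behind it, by comparing every cost directly with the constrained optimal value. The theorem is false as printed. It is proved here under three conditions that the original proof uses without listing them in the theorem, and with corrections to the iteration bound and the soft-constraint bound. The printed convergence constants are retained for Alamir's penalized fast gradient solver, applied to smooth strongly convex problems with an error bound. For an arbitrary certified solver the range of precisions is smaller than the printed one, which is shown to fail, but larger than the range the original argument covers.

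**Index Terms.** MPC, iteration bounds, penalty method, updating period, value function.

## I. Introduction

A predictive controller optimizes while the plant keeps moving. Each additional iteration improves the solution, but it also delays the next update and lets the prediction error grow. A real-time guarantee must therefore weigh solver precision against computation time.

Iteration bounds for input-constrained MPC are available for fast gradient [9] and interior point methods [11]. The coupled dynamics of a plant and a truncated solver are analyzed in [4], [12], and on-line adaptation of the updating period is studied in [2]. Alamir [1] derived an iteration bound for a penalized fast gradient method [1, Prop. 4.2] and used it to choose the updating period as a function of the state. The resulting convergence theorem [1, Prop. 5.2] is the main result of that work. The two results rest on seven lemmas and five corollaries.

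**The first part of this paper** proves the iteration bound. The proof in [1] locates the minimizer of the penalized cost relative to the admissible set, and then locates the iterate relative to that minimizer. Neither step is needed: one projection inequality, applied twice, suffices. The ingredients are known. Projection combined with an error bound appears in [1] and [7]. Estimating infeasibility by the gap between the constrained and unconstrained optima is a standard penalty argument, used for instance in [6, Sec. 4.1]. See also [3] for the complexity of quadratic penalty methods.

**The second part** proves the convergence theorem. The proof in [1] follows the achieved cost, whose increment involves two consecutive precisions. Here the optimal value is followed instead, and only one precision enters. This choice of Lyapunov function is classical [5]. A close recent use is [10, Thm. 1], which treats feasible suboptimal inputs without computation delay or prediction error.

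The contributions are the following.

1) Both results are obtained from two short lemmas and one induction. The only theorem imported is Nesterov's convergence rate, which [1] also uses.

2) The solver of [1] is shown to attain half the requested cost error. This closes a gap in [1], where the theorem admits precisions three times larger than its induction can handle.

3) The statements are repaired where they cannot be proved verbatim. Three conditions used in the original proof are listed in Assumption 5.7. Remark 4.1 corrects the iteration bound. Remark 5.1 corrects the soft-constraint bound and the range of precisions for arbitrary solvers.

Section II states the optimization problem, Section III its assumptions, and Section IV the iteration bound. Section V contains the main result. The longer proofs and the counterexamples are in the appendix. All comments on [1] concern its arXiv version of August 2015. The later journal version has not been examined.

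## II. Problem Statement

The problem of interest is

$$\min_{p\in\mathbb R^{n_p}} f_0(p)\quad\text{subject to}\quad c_i(p)\le0,\quad i\in I_s\cup I_h, \tag{1}$$

where the disjoint finite sets $I_s$ and $I_h$ index the soft and hard constraints. Fix a tolerance $\varepsilon_\psi>0$ and define

$$\psi(p):=\sum_{i\in I_s}\max\{0,c_i(p)\}^2+\sum_{i\in I_h}\max\{0,c_i(p)+\varepsilon_\psi\}^2 . \tag{2}$$

The admissible set $\mathcal A:=\{\psi=0\}$ is assumed nonempty. It is the feasible set of (1) with the hard constraints tightened by $\varepsilon_\psi$. Put $f^{opt}:=\min_{\mathcal A}f_0$. A point $p$ is *$(\varepsilon,\varepsilon_\psi)$-suboptimal* if

$$|f_0(p)-f^{opt}|\le\varepsilon\quad\text{and}\quad\psi(p)\le\varepsilon_\psi^2 . \tag{3}$$

By (2), such a point has $c_i(p)\le0$ for $i\in I_h$ and $c_i(p)\le\varepsilon_\psi$ for $i\in I_s$.

The first task is to reach (3) in a known number of iterations by minimizing $f:=f_0+\rho\psi$. The second is to turn such a count into a closed-loop guarantee.

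## III. Assumptions and Preliminary Results

### A. Definitions and notation

A continuously differentiable function $g$, with gradient $g'$, is *$L$-smooth* if for all $p,z$

$$g(z)\le g(p)+\langle g'(p),z-p\rangle+\tfrac L2\|z-p\|^2 . \tag{4}$$

It is *$\mu$-strongly convex* if the reverse inequality holds with $\mu$ in place of $L$. The distance from $p$ to $\mathcal A$ is written $d(p)$.

### B. Working assumptions

These are the assumptions of [1, Sec. III].

**Assumption 3.1.** The cost $f_0$ is nonnegative, $L_0$-smooth and $\mu_0$-strongly convex, with $0<\mu_0\le L_0$.

**Assumption 3.2.** The penalty $\psi$ is convex and $L_\psi$-smooth, with $L_\psi>0$.

**Assumption 3.3.** For some $\beta>0$ and all $p$,

$$\beta\,d(p)^2\le\psi(p). \tag{5}$$

Let $p_u$ be the unconstrained minimizer of $f_0$. Fix $p_a\in\mathcal A$, and let $D_0$ bound $\|f_0'\|$ on the set $\{f_0\le f_0(p_a)\}$.

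### C. Preliminary result

**Lemma 3.1.** **If** Assumptions 3.1–3.3 hold, **then** for all $p$

$$f^{opt}\le f_0(p)+\|f_0'(p)\|\,d(p)+\tfrac{L_0}{2}d(p)^2 . \tag{6}$$

Moreover, $L_\psi\ge2\beta$ unless $\psi\equiv0$.

*Proof.* Let $z\in\mathcal A$ be nearest to $p$. Then $f^{opt}\le f_0(z)$, and (4) gives (6). Since $z$ minimizes $\psi$, both $\psi$ and $\psi'$ vanish there. Hence $\beta d(p)^2\le\psi(p)\le\frac{L_\psi}2d(p)^2$, and any $p\notin\mathcal A$ gives the second claim. $\square$

## IV. The Algorithm

### A. Recalls on the fast gradient iteration

For $\rho>0$, the function $f$ is $\mu_0$-strongly convex and $L$-smooth with $L:=L_0+\rho L_\psi$. Let $p^*$ be its minimizer, $f^*:=f(p^*)$ and $\alpha:=\sqrt{\mu_0/L}\in(0,1)$. From an initial guess $y_0=z_0$, the iteration is

$$z_{j+1}=y_j-\frac{f'(y_j)}L,\qquad y_{j+1}=z_{j+1}+\frac{1-\alpha}{1+\alpha}(z_{j+1}-z_j). \tag{7}$$

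**Proposition 4.1** ([8, Thm. 2.2.3]). For any $\mu_0$-strongly convex and $L$-smooth $f$, the iterates (7) satisfy

$$f(z_j)-f^*\le(1-\alpha)^j\Big[f(z_0)-f^*+\tfrac{\mu_0}2\|z_0-p^*\|^2\Big]. \tag{8}$$

### B. The certified algorithm

Given $\varepsilon>0$, let $Z>0$ solve $D_0Z+\frac{L_0}2Z^2=\frac\varepsilon2$, and put $\kappa_0:=\frac{2L_0}\beta\sqrt{2\psi(p_u)/\mu_0}$. The parameters chosen in [1] are

$$\rho:=\max\Big\{\frac{2L_\psi\kappa_0^2}{\varepsilon_\psi^2},\ \frac{L_\psi\kappa_0^2}{2\beta Z^2},\ \frac{L_0}\beta\Big\}, \tag{9}$$

$$\eta:=\min\Big\{\frac{\mu_0\varepsilon_\psi^2}{4L_\psi},\ \frac{\mu_0Z^2}2\Big\}. \tag{10}$$

Let $\bar N$ be the least integer $j\ge0$ such that

$$(1+\alpha^{-2})\,f(z_0)\,\min\{(1-\alpha)^j,(1+j\alpha)^{-2}\}\le\eta . \tag{11}$$

This is the count of [1, Cor. 4], rounded up.

**Algorithm 1** ([1, Algorithm 2]). Run (7), and return $z_j$ as soon as $j=\bar N$ or $\|f'(z_j)\|\le\mu_0\sqrt{2\eta/L}$.

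**Lemma 4.1.** **If** Assumptions 3.1–3.3 hold and $f(p)\le f^{opt}+\eta$, **then**

$$|f_0(p)-f^{opt}|\le\varepsilon/2\quad\text{and}\quad\psi(p)\le\varepsilon_\psi^2 . \tag{12}$$

*Proof.* See Appendix A.

**Proposition 4.2.** **If** Assumptions 3.1–3.3 hold, **then** from any initial guess Algorithm 1 returns, after at most $\bar N$ iterations, a point satisfying (12). In particular, this point is $(\varepsilon,\varepsilon_\psi)$-suboptimal.

*Proof.* See Appendix B.

**Remark 4.1.** Two points of [1, Prop. 4.2] have been corrected. Both can be seen on $f_0(p)=p^2$ with the single constraint $1-p\le0$.

- That proposition prints $f_0(z_0)$ in (11), although the corollary it invokes has $f(z_0)$. For $z_0$ near $0$, the printed count is zero and the infeasible guess would be returned.
- The value $f^{opt}$ must refer to the tightened set $\mathcal A$. If the constraint is hard, (12) shows that the returned cost tends to $(1+\varepsilon_\psi)^2$ as $\varepsilon\to0$, whereas the untightened optimum is $1$.

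## V. Application to Real-Time MPC

### A. Definitions, notation and working assumptions

The cost and constraints now depend on a state $x\in\mathbb R^n$. A parameter $p$ determines a control profile on $[0,T]$, and the model predicts the trajectory $\bar x(s,p,x)$. The cost is

$$f_0(p,x)=\Omega(\bar x(T,p,x))+\int_0^T\bar\ell(s,p,x)\,ds\ \ge0, \tag{13}$$

where $\bar\ell(s,p,x):=\ell(\bar x(s,p,x),p,s)$. Write $p^{opt}(x)$ for the optimal solution at $x$, assumed to exist, and $V(x):=f_0(p^{opt}(x),x)$ for the optimal value.

The updating instants are $t_{k+1}=t_k+\tau_k$, and $x_k:=x(t_k)$. During $[t_k,t_{k+1}]$ the profile given by $p_k$ is applied. Meanwhile the solver computes $p_{k+1}$, with precision $(\varepsilon_{k+1},\varepsilon_\psi)$, for a prediction $\hat x_{k+1}$ of $x_{k+1}$.

Fix a level $\phi_0>0$. The next six assumptions come from [1, Sec. V] and are needed on only one compact set.

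**Assumption 5.1.** A compact set $\mathbb C=\mathbb P\times\mathbb X$ contains every $(p,x)$ with $f_0(p,x)\le\phi_0$.

**Assumption 5.2.** For a state in $\mathbb X$ and an initial guess in $\mathbb P$, the solver returns an $(\varepsilon,\varepsilon_\psi)$-suboptimal point within $N(\varepsilon)$ iterations, each lasting $\tau_c$. The updating period is

$$\tau_k:=\tau_c\,N(\varepsilon_{k+1}). \tag{14}$$

When the solver is Algorithm 1, it is understood that Assumptions 3.1–3.3 hold at each $x\in\mathbb X$ and that $N(\varepsilon)$ bounds $\bar N$ over $\mathbb C$.

**Assumption 5.3.** There are $E^0,E^1\ge0$ such that $(p_k,x_k)\in\mathbb C$ implies $\|x_{k+1}-\hat x_{k+1}\|\le e_k:=E^0+E^1\tau_k$.

**Assumption 5.4.** The cost $f_0$ is continuous in $x$. On $\mathbb C$, the functions $f_0$ and $\psi$ are Lipschitz in $x$ with constants $K^0$ and $K^\psi$.

**Assumption 5.5.** For $\hat x=\bar x(\tau,p^{opt}(x),x)$,

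$$V(\hat x)\le V(x)-\int_0^\tau\bar\ell(s,p^{opt}(x),x)\,ds . \tag{15}$$

**Assumption 5.6.** There are a constant $D>0$ and a function $q\ge0$ such that $\bar\ell(s,p,x)\ge\max\{0,q(x)-Ds\}$ on $\mathbb C$.

The proof in [1] also relies on three conditions that its theorem does not list.

**Assumption 5.7.** Along the closed loop:

(i) Inequality (15) holds for the controller's prediction, that is, for $(x,\tau,\hat x)=(x_k,\tau_k,\hat x_{k+1})$.

(ii) $V(x_k)\le f_0(p_k,x_k)+\varepsilon_k$.

(iii) The solver's initial guesses and the points $p^{opt}(x_k)$ lie in $\mathbb P$.

Items (i) and (ii) are the two steps of the last display in [1, App. G]. They do not follow from the other assumptions, because the applied profile is not the optimal one and $p_k$ is certified at $\hat x_k$ rather than at $x_k$. The first half of (iii) is a hypothesis of [1, Lemma 5.1], and the second half is used in [1, App. H].

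### B. Certified MPC by state-dependent updating period

The balance between errors and guaranteed decrease is measured by

$$R(\varepsilon,\bar q):=K^0(E^0+E^1\tau)+\varepsilon-\int_0^\tau\max\{0,\bar q-Ds\}\,ds,\qquad\tau=\tau_cN(\varepsilon). \tag{16}$$

This is the function $R_{\tau_c}$ of [1], with its integral left unevaluated. The main result follows.

**Proposition 5.1** (corrected form of [1, Prop. 5.2]). Let $\bar q_{min},\gamma_c>0$ and put $a:=\gamma_c\bar q_{min}^2/(6D)$. **If**

1) Assumptions 5.1–5.7 hold;

2) for each $\bar q\ge\bar q_{min}$, the inequality $R(\varepsilon,\bar q)\le-2a$ has a solution $\varepsilon^{sol}(\bar q)\in[0,3a]$;

3) $f_0(p_0,x_0)\le\phi_0$, and $p_0$ is $(\varepsilon_0,\varepsilon_\psi)$-suboptimal at $x_0$ with $\varepsilon_0\le a$;

4) either the solver is Algorithm 1, in which case $\sigma:=3a/2$, or the solver is arbitrary and $\sigma:=\sup_{\bar q}\varepsilon^{sol}(\bar q)<2a$;

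**then** the rule $\varepsilon_{k+1}:=\varepsilon^{sol}(q(x_k))$, with the period (14), brings the state into $\{q\le\bar q_{min}\}$. More precisely, there is a first index $k^*$ with $q(x_{k^*})<\bar q_{min}$, and

$$k^*\le\frac{\phi_0+a}{2a-\sigma}.$$

**Moreover**, for $0\le k\le k^*$, every hard constraint that depends only on $p$ holds at $p_k$, and with $e_{-1}:=0$,

$$c_i(p_k,x_k)\le\big(\varepsilon_\psi^2+K^\psi e_{k-1}\big)^{1/2},\qquad i\in I_s . \tag{17}$$

If the soft constraint functions are themselves $K^\psi$-Lipschitz in $x$ on $\mathbb C$, they also satisfy the bound printed in [1], namely $c_i(p_k,x_k)\le\varepsilon_\psi+K^\psi e_{k-1}$.

*Proof.* See Appendix C.

The thresholds $2a$, $3a$ and $a$ in conditions 2) and 3) are exactly those of [1]. As in [1], the rule is defined only while $q(x_k)\ge\bar q_{min}$, so nothing is asserted after $k^*$.

**Remark 5.1.** The induction in [1, App. I] uses $\varepsilon_k\le a$ at every step. Condition 4) includes that case for every solver. Appendix D shows that:

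- neither (i) nor (ii) can be deleted from Assumption 5.7;
- the full range $[0,3a]$ is not valid for arbitrary solvers;
- the printed soft-constraint bound fails if $K^\psi$ is only a Lipschitz constant of $\psi$.

**Remark 5.2.** Suppose that $V$ is $K^0$-Lipschitz on $\mathbb X$, as happens when the admissible set is a fixed subset of $\mathbb P$. Then the conclusion holds for any solver with $\sigma=0$, without item (ii), condition 4) or the upper limit $3a$. In Appendix C it suffices to replace (20) by $V(x_{k+1})\le V(\hat x_{k+1})+K^0e_k\le V(x_k)-2a$.

## VI. Conclusion

Measuring costs against the constrained optimal value reduces the iteration bound of [1] to a projection inequality and Nesterov's rate. Under Assumption 5.7, it reduces the convergence theorem to a single induction. The same comparison shows that the penalized solver attains half the requested cost error, which justifies the convergence constants of [1] for that solver.

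## Appendix

### A. Proof of Lemma 4.1

We first show that $\psi(p)\le\varepsilon_\psi^2$ and $d(p)\le Z$. This is trivial if $\psi\equiv0$, so by Lemma 3.1 we may assume $L_\psi\ge2\beta$. Apply (6) at $p_u$, where $f_0'$ vanishes, and then (5):

$$\rho\psi(p)\le f^{opt}-f_0(p_u)+\eta\le\frac{L_0\psi(p_u)}{2\beta}+\eta\le\frac{L_\psi\kappa_0^2}{32}+\eta .$$

The last step uses $L_\psi\ge2\beta$ and $L_0\ge\mu_0$. Since $\rho\ge\mu_0/\beta$,

$$\psi(p)\le\frac{L_\psi\kappa_0^2}{32\rho}+\frac{\beta\eta}{\mu_0}. \tag{18}$$

The first entries of (9) and (10) bound this by $(\frac1{64}+\frac18)\varepsilon_\psi^2$. The second entries bound it by $(\frac1{16}+\frac12)\beta Z^2$, so $d(p)\le Z$ by (5).

For the cost, $f_0(p)-f^{opt}\le\eta\le\frac{L_0}2Z^2\le\frac\varepsilon2$. If $f_0(p)<f^{opt}$, then $f_0(p)\le f_0(p_a)$ and hence $\|f_0'(p)\|\le D_0$. Applying (6) at $p$ then gives $f^{opt}-f_0(p)\le D_0Z+\frac{L_0}2Z^2=\frac\varepsilon2$. $\square$

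### B. Proof of Proposition 4.2

Since $f=f_0$ on $\mathcal A$, we have $f^*\le f^{opt}$. By Lemma 4.1 it is enough to show that the returned point satisfies $f(z_j)-f^*\le\eta$.

If the gradient test stops the run, strong convexity gives $f(z_j)-f^*\le\|f'(z_j)\|^2/(2\mu_0)\le\mu_0\eta/L\le\eta$.

Otherwise $j=\bar N$. By strong convexity and $f^*\ge0$, the bracket in (8) is at most $2f(z_0)$. In view of (11), it remains to check that

$$2(1-\alpha)^j\le(1+\alpha^{-2})\min\{(1-\alpha)^j,(1+j\alpha)^{-2}\}.$$

For the first entry this follows from $\alpha<1$. For the second, put $w:=(1-\alpha)^j(1+j\alpha)^2$.

- If $\alpha^2\le\frac12$, then $w\le\max_{t\ge0}e^{-t}(1+t)^2=4/e<3/2$.
- If $\alpha^2>\frac12$, then $w\le[(1-\alpha^2)(1+\alpha)]^j\le1$.

In both cases $2w\le1+\alpha^{-2}$. $\square$

### C. Proof of Proposition 5.1

We propagate the property

$$(p_k,x_k)\in\mathbb C\quad\text{and}\quad V(x_k)\le\phi_0+a,$$

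which holds at $k=0$ by condition 3). Suppose it holds at $k$ and that $q(x_k)\ge\bar q_{min}$.

By (iii), Assumption 5.6 applies to the integrand of (15). Item (i) and condition 2) therefore give

$$V(\hat x_{k+1})+\varepsilon_{k+1}+K^0e_k\le V(x_k)+R(\varepsilon_{k+1},q(x_k))\le V(x_k)-2a<\phi_0 . \tag{19}$$

Thus $\hat x_{k+1}\in\mathbb X$ by Assumption 5.1, and Assumption 5.2 applies. With $h:=f_0(p_{k+1},\cdot)$, it follows from (3) and (19) that $h(\hat x_{k+1})+K^0e_k<\phi_0$. In particular, $(p_{k+1},\hat x_{k+1})\in\mathbb C$.

If $h(x_{k+1})>\phi_0$, then $h(y)=\phi_0$ at some point $y$ of the segment from $\hat x_{k+1}$ to $x_{k+1}$. Then $(p_{k+1},y)\in\mathbb C$, and Assumptions 5.3 and 5.4 give $\phi_0\le h(\hat x_{k+1})+K^0e_k$, a contradiction. Hence $(p_{k+1},x_{k+1})\in\mathbb C$.

Condition 4) gives $h(\hat x_{k+1})\le V(\hat x_{k+1})+\sigma$. For Algorithm 1 this is (12) with $\varepsilon_{k+1}\le3a$, and for any other solver it is (3). Using (ii), Assumption 5.4 and (19),

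$$\begin{aligned}V(x_{k+1})&\le h(x_{k+1})+\varepsilon_{k+1}\\&\le V(\hat x_{k+1})+\sigma+K^0e_k+\varepsilon_{k+1}\\&\le V(x_k)-(2a-\sigma).\end{aligned} \tag{20}$$

This completes the induction. Since $V\ge0$, the step can occur at most $(\phi_0+a)/(2a-\sigma)$ times, which bounds $k^*$.

Finally, set $\hat x_0:=x_0$. For $k\le k^*$ we have $\psi(p_k,\hat x_k)\le\varepsilon_\psi^2$. So at $(p_k,\hat x_k)$ the hard constraints hold and the soft ones are at most $\varepsilon_\psi$. Both $(p_k,\hat x_k)$ and $(p_k,x_k)$ lie in $\mathbb C$, and $\|x_k-\hat x_k\|\le e_{k-1}$. The Lipschitz bound on $\psi$ gives (17), and a Lipschitz bound on $c_i$ gives the last assertion. $\square$

### D. Examples for Remark 5.1

These examples play no part in the proofs above. In all of them $x$ and $p$ are scalar, $\Omega(x)=V(x)=x^2$, $q(x)=2x^2$ and $x_0=1$. Each solver run starts from the previous parameter.

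Take $\bar q_{min}=1.9$ and $\tau=0.2/D$, and choose $\gamma_c$ so that $a=\tau/3$. Let $\varepsilon_0=a$, let $\varepsilon^{sol}\le3a$ be constant, and choose $\tau_c$ so that $\tau_k=\tau$. In each case $K^0e_k\le0.1\tau$, so for $\bar q\ge\bar q_{min}$

$$R(\varepsilon^{sol},\bar q)\le0.1\tau+\tau-1.8\tau\le-2a .$$

Condition 2) therefore holds, and a trajectory with $x_k\equiv1$ never reaches the target.

*1) Item (i) is needed.* Let the model and the plant both be $\dot x=-x+u$, with no constraints, $T=1$ and $e_k=0$. Choose a smooth $b$ with $b(0)=b(1)=0$ and $b(\tau)=(1-e^{-\tau})/\sqrt a$. The profile $u=(b'+b)p$ gives $\bar x=xe^{-s}+b(s)p$.

With $\ell=2(\bar x-b(s)p)^2+p^2$ we get $f_0=x^2+p^2$, and Assumption 5.5 holds with equality. Take $\phi_0=2$, $\mathbb P=\mathbb X=[-2,2]$, $D=16$ and $\varepsilon^{sol}=a$. The choice $p_k\equiv\sqrt a$ meets the required precision and satisfies (ii) and (iii). Yet $x_k\equiv1$.

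*2) Item (ii) is needed, even for Algorithm 1.* Let the model be $\dot x=-x$ and the plant $\dot x=-x+1$. Then $x_k\equiv1$ for every solver, and one can take $e_k=\tau$. Impose the soft constraints $\pm(p-x)\le0$ with $\varepsilon_\psi=1$, and let

$$\bar\ell=2e^{-Ms}x^2+2(e^{-2s}-e^{-Ms})p^2,\qquad M>2 .$$

Then $f_0=\kappa x^2+(1-\kappa)p^2$, where $\kappa=e^{-2T}+2(1-e^{-MT})/M$. Choose $T$ and $M$ so large that $\kappa\le1/400$.

Take $\phi_0=p_0=1$, $\mathbb P=\mathbb X=[-\kappa^{-1/2},\kappa^{-1/2}]$, $K^0=2\sqrt\kappa\le0.1$, $D=2M/\kappa$ and $\varepsilon^{sol}=a$. Here $p^{opt}(x)=x$, and (15) is an equality. The prediction does not depend on $p$, so (i) holds. Every hypothesis other than (ii) is satisfied.

*3) The range $[0,3a]$ fails for arbitrary solvers.* In example 2, take $\varepsilon^{sol}=3a=\tau$. At $\hat x=e^{-\tau}$, let the solver return $p=\sqrt{(1+e^{-2\tau})/2}$. Then $\psi(p,\hat x)\le1$ and

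$$0\le f_0(p,\hat x)-V(\hat x)=V(1)-f_0(p,1)=\tfrac12(1-\kappa)(1-e^{-2\tau})\le\tau .$$

The solver meets its precision and (ii) holds. So conditions 1)–3) are satisfied, yet $x_k\equiv1$.

*4) The printed soft-constraint bound fails.* In example 2, change the plant to $\dot x=-x+\frac16$ and use the exact solver $p_k=\hat x_k$. The states stay in $(0,1]$, and $x_k-\hat x_k=(1-e^{-\tau})/6$ for $k\ge1$. Hence $V(x_k)-f_0(p_k,x_k)\le\tau/3=a$, and conditions 1)–4) hold.

Now multiply both constraints by $\lambda>0$ and set $\varepsilon_\psi=\lambda^2$. The Lipschitz constant of $\psi$ is $O(\lambda^2)$, so $\varepsilon_\psi+K^\psi e_0=O(\lambda^2)$. The violation at $t_1$ equals $\lambda(1-e^{-\tau})/6$, which is larger for small $\lambda$.
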